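# Distributed Convex Optimization with Few Augmented Variables over Unbalanced Digraphs: The Exact Minimax Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over an unbalanced digraph with row-stochastic weights, distributed gradient descent minimizes a wrongly weighted sum of the $n$ local objectives. The standard remedies add about $n$ variables to every message. This paper determines what can be achieved with fewer. Suppose that the unknown Perron weights may differ by a factor $\kappa>1$, and that the objectives are scalar quadratics with minimizers in $[0,1]$. Without any augmented variable, an error of $\frac{\kappa-1}{2(\kappa+1)}$ is attainable. We prove that the minimax steady-state error tends to this same value if and only if the message dimension is $o(n)$. The result covers all deterministic, continuous, time-invariant algorithms that receive weighted averages, start from arbitrary states and are ultimately bounded, whatever their private memory. The same bound holds for convex reformulations of dimension $o(n)$, and for initialized time-varying algorithms until each node has broadcast $\Omega(n)$ numbers. Boundedness cannot be dropped: one unbounded augmented scalar suffices to solve constrained problems exactly over time-varying unbalanced digraphs.

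## I. INTRODUCTION

In many sensor and robotic networks, a node broadcasts without knowing who is listening. It can average what it hears, but it cannot control how much influence its own messages have. The distributed gradient descent (DGD) algorithm of [2] then minimizes a weighted sum of the local objectives, with weights set by the network. This work asks how much extra communication is needed to reduce that bias.

Push-sum and push-pull methods [3], [4] avoid the bias, but they need out-degrees. With row-stochastic weights alone, the algorithms of [5], [6] estimate the Perron vector of a fixed graph by an $n$-dimensional recursion. For time-varying graphs, Xie, You, Tempo, Song and Wu [1] pass to an epigraph form whose solution does not depend on the weights. Their algorithm needs no particular initialization, but it adds $n$ variables. They single this out as its main drawback, and ask for fewer variables and faster convergence. The recent Pull-with-Memory (PULM) protocol [7] averages exponentially fast over time-varying graphs, and it also adds $n$ variables.

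Existing lower bounds do not explain this recurring cost. The impossibility result of [8] concerns anonymous nodes, whereas the above row-stochastic methods use identifiers. The bound of [9] concerns the speed of smooth iterations with a scalar state, and those of [10] count rounds under a bit constraint. Closer in spirit are the dimension bounds for message spaces [11], for smooth protocols [12], and for resolvent splitting [13]. These concern exact computation, and leave open whether a few variables could remove most of the bias.

We show that a few variables remove asymptotically none of it. Let $\kappa$ bound the ratio of two Perron weights, and put

$$\beta_\kappa=\frac{\kappa-1}{2(\kappa+1)}.$$

On a family of quadratic problems, the biased limit of DGD already locates the optimum to within $\beta_\kappa$. Theorem 1 states that any fixed improvement on $\beta_\kappa$ requires $\Omega(n)$ variables, for every $\kappa>1$ and even on a fixed complete graph. No differentiability, convexity or stability of the algorithm is assumed, and private memory is unrestricted. In particular, the dimension of the epigraph form is optimal up to a constant factor, even among reformulations that are only approximately correct. The proof combines degree theory, a continuous version of discrepancy rounding, and the $\ell_1$ sparsifiers of Reis and Rothvoss [14].

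Theorem 2 shows how the obstruction can be avoided. If one augmented scalar is allowed to grow without bound, it can replace all $n$ epigraph variables. The resulting algorithm handles local inequality constraints and time-varying graphs, and needs neither an initialization nor an iteration counter.

Section II formulates the problem and defines the class of algorithms. Section III presents the algorithms that give the upper bounds. Section IV states and proves the two theorems, and Section V concludes.

**Notation:** We write $\mathcal V=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The projection onto $X$ is $\Pi_X$. The all-ones vector is $1_n$, and $1_S$ is the indicator vector of $S\subseteq\mathcal V$. For $h\in\mathbb R^n$, let $h(S)=\sum_{j\in S}h_j$, and let $\hat h$ have entries $\min\{h_j,1\}$.

## II. PROBLEM FORMULATION AND MOTIVATION

### A. Distributed Constrained Optimization

As in [1], a network of $n\ge2$ nodes is to solve

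$$\min_{x\in X}\ F(x)=\sum_{i=1}^n f_i(x)\quad\text{subject to}\quad g_i(x)\le0,\ \ i\in\mathcal V. \tag{1}$$

The convex set $X\subseteq\mathbb R^m$ is common, while the convex functions $f_i,g_i:\mathbb R^m\to\mathbb R$ are private to node $i$. Several local constraints are represented by their maximum. At time $k$, node $i$ receives the average of the broadcast messages with row-stochastic weights $A^k=\{a^k_{ij}\}$.

The lower bound needs only very simple problems. Fix $\kappa>1$. A *test instance* $(\pi,u)$ consists of inputs $u\in[0,1]^n$ and a probability vector $\pi$ with $\max_i\pi_i\le\kappa\min_i\pi_i$. It has no inequality constraints, and

$$X=[0,1],\qquad f_i(x)=\tfrac12(x-u_i)^2,\qquad A^k\equiv1_n\pi^T .$$

The graph is complete and mixes in one step, so unbalancedness is the only difficulty. The optimum is $\bar u=\frac1n\sum_iu_i$, while DGD with diminishing steps converges to $\pi^Tu$.

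### B. Algorithms with Augmented Variables

On a test instance, an algorithm with *message dimension* $p$ has the form

$$y_i^k=\sum_{j=1}^na_{ij}^k\,\mu_j^k(z_j^k,u_j),\qquad z_i^{k+1}=\Phi_i^k(z_i^k,y_i^k,u_i). \tag{2}$$

The message $\mu_j^k$ lies in $\mathbb R^p$, and the state $z_i^k$ may have any finite dimension. Node $i$ reports an estimate $o_i^k(z_i^k,u_i)$. All maps may depend on $i$, $n$ and $\kappa$, but the weights enter only through $y_i^k$. DGD has $p=1$, and the algorithm of [1] has $p=n+1$.

The *steady-state error* is

$$\mathrm{err}=\sup_{(\pi,u)}\ \sup_{z^0}\ \limsup_{k\to\infty}\ \max_i\,|o_i^k(z_i^k,u_i)-\bar u|. \tag{3}$$

The supremum over $z^0$ expresses robustness to initialization [15], which lets an algorithm recover from any transient fault without a restart.

## III. DISTRIBUTED ALGORITHMS WITH FEW AUGMENTED VARIABLES

### A. Algorithms with Bounded States

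We first record what elementary methods achieve.

**Lemma 1 (Baseline).** *There are time-invariant algorithms (2), with continuous maps and bounded states, such that*

(a) *$p=1$ and $\mathrm{err}\le\beta_\kappa$;*

(b) *$p=n$ and $\mathrm{err}=0$;*

(c) *$p=q+2$ and $\mathrm{err}\le(1-q/n)\beta_\kappa$, for any integer $0\le q<n$.*

*Proof.* Each node stores the last received vector, projected onto $[0,1]^p$.

(a) Node $i$ broadcasts $u_i$ and receives $y=\pi^Tu$. The odds $y/(1-y)$ and $\bar u/(1-\bar u)$ differ by a factor of at most $\kappa$, so

$$\frac{y}{y+\kappa(1-y)}\le\bar u\le\frac{\kappa y}{\kappa y+1-y}.$$

This interval is longest at $y=1/2$, where its length is $2\beta_\kappa$. The node reports its midpoint.

(b) Node $i$ broadcasts its stored vector with entry $i$ replaced by $u_i$. The received vector converges to $u$.

(c) Use (b) for the first $q$ inputs. In two further coordinates, nodes $i>q$ broadcast $(u_i,1)$ and the others broadcast $(0,0)$. The ratio of these coordinates is a weighted average of the remaining inputs, to which (a) applies. ∎

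### B. Distributed Self-Clocked Projected Algorithm

We now allow one unbounded scalar $s$, mixed with the same weights as $x$. The unit intervals of the real line are assigned to the nodes cyclically. While $s$ lies in an interval of node $i$, that node advances $s$ and takes a subgradient step of proportional length. A node with little influence needs longer to move the network across its interval, and so takes more steps. The unknown weights thus affect only how long each interval lasts.

Fix $\nu\in(1/2,1)$, and define $\zeta(s)=(1+s_+)^{-\nu}$, $\omega(s)=(2+s_+)^{-3}$ and

$$q_i(s)=\begin{cases}\tfrac12\operatorname{dist}(s,\mathbb Z),&\lfloor s\rfloor\equiv i \pmod n,\\ 0,&\text{otherwise.}\end{cases}$$

**Algorithm 1: Distributed self-clocked projected algorithm**

1. **Initialization:** $(x_i,s_i)\in\mathbb R^{m+1}$ is arbitrary.
2. **Exchange:** Node $i$ broadcasts $(x_i,s_i)$ and receives $(y_i,\sigma_i)=\sum_ja_{ij}^k(x_j,s_j)$.
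3. **Clock update:** $s_i\leftarrow\sigma_i+q_i(\sigma_i)+\omega(\sigma_i)$.
4. **Estimate update:** $x_i\leftarrow\Pi_X\big(y_i-\zeta(\sigma_i)q_i(\sigma_i)v_i-e_i\big)$, where $v_i\in\partial f_i(y_i)$. Here $e_i=g_i(y_i)d_i/\|d_i\|^2$ with $d_i\in\partial g_i(y_i)$ if $g_i(y_i)>0$, and $e_i=0$ otherwise.
5. **Repeat** from step 2.

**Remark 1.** The correction $e_i$ is the Polyak step used in [1], [16]. Cycling through the objectives is the idea of incremental methods [17]. A shared scalar that equalizes step sizes appears in [18], where it compensates for unequal update rates under push-sum. With a common iteration counter, the nodes could take turns on a prescribed schedule. Algorithm 1 generates its schedule through the averaging itself, and uses no bound on the connectivity or the weights.

## IV. LOWER BOUND AND CONVERGENCE ANALYSIS

### A. Assumptions and Main Results

The lower bound uses two assumptions on (2).

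**Assumption 1 (Continuity and periodicity).** The maps $\mu_i^k$ and $\Phi_i^k$ are continuous, and are $T$-periodic in $k$.

We write $P=pT$ for the number of scalars that a node broadcasts per period. A time-invariant algorithm has $P=p$.

**Assumption 2 (Ultimate boundedness).** There is $r_0$ such that $\limsup_k\|z_i^k\|\le r_0$ for all nodes, test instances and initial states.

**Theorem 1 (Minimax bias).** *For every $\kappa>1$ and $\varepsilon>0$ there is $c>0$ with the following property. If an algorithm satisfies Assumptions 1–2 and $P\le cn$, then there are two test instances $(\pi,u)$ and $(\pi',u')$, each with a $T$-periodic trajectory, such that*

(a) *$\bar u'-\bar u\ge2\beta_\kappa-2\varepsilon$;*

(b) *the received signals are the same on both trajectories;*

(c) *some node has the same input and the same states on both.*

*Consequently $\mathrm{err}\ge\beta_\kappa-\varepsilon$.*

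Let $E_\kappa(n,P)$ be the infimum of (3) over algorithms that satisfy Assumptions 1–2 and broadcast at most $P$ scalars per period. Theorem 1 and Lemma 1 give, for every sequence $P_n\ge1$,

$$\lim_{n\to\infty}E_\kappa(n,P_n)=\frac{\kappa-1}{2(\kappa+1)}\quad\Longleftrightarrow\quad P_n=o(n).$$

The next two corollaries hold with the same $c$, and need neither periodicity nor Assumption 2.

**Corollary 1 (Convex reformulations).** *Let $\Theta\subset\mathbb R^p$ be compact and convex, with $p\le cn$. Let $\tilde f_i:\Theta\times[0,1]\to\mathbb R$ be continuous, and convex in the first argument. Then some point of $\Theta$ minimizes $\sum_i\pi_i\tilde f_i(\cdot,u_i)$ for two test instances whose optima differ by at least $2\beta_\kappa-2\varepsilon$.*

*Proof.* Suppose first that the gradients exist and are jointly continuous. Let node $i$ broadcast $z_i-\nabla\tilde f_i(z_i,u_i)$ and update $z_i\leftarrow\Pi_\Theta(y_i)$. On a constant trajectory, all nodes hold the same minimizer of the weighted sum, so Theorem 1 gives the claim. In general, apply this to the Moreau envelopes of the $\tilde f_i$. They have jointly continuous gradients and converge uniformly on $\Theta\times[0,1]$. A convergent subsequence of the instances and minimizers proves the result. ∎

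The epigraph form, with its constraints written as exact penalties and its variables confined to a box, is such a reformulation with $p=n+1$.

**Corollary 2 (Variables versus time).** *Let the maps in (2) be continuous, with arbitrary dependence on $k$, and let each $z_i^0$ be a prescribed continuous function of $u_i$. If $pK\le cn$, then the error at time $K$ is at least $\beta_\kappa-\varepsilon$ on some test instance.*

*Proof.* At every multiple of $K$, let each node ignore its state and start again from the prescribed one. This algorithm satisfies Assumption 1 with $T=K$, and Assumption 2 by compactness. On a periodic trajectory, its state at multiples of $K$ is the state $z^K$ of the original algorithm. Apply Theorem 1(c). ∎

Thus the two goals stated in [1] conflict. Any fixed improvement on $\beta_\kappa$ takes $\Omega(n/p)$ iterations, even on a graph that mixes in one step.

**Remark 2.** These results concern deterministic continuous algorithms that see only weighted averages. They do not apply to randomized or hybrid algorithms, or to nodes that inspect individual messages or weights. The trajectories in Theorem 1 may be unstable, so convergence from almost every initial state is not excluded. The constant $c$ is not optimized.

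For Algorithm 1 we use the network conditions of [1] and a standard constraint qualification.

**Assumption 3 (Connectivity and interaction strength).** The union of any $B$ consecutive graphs is strongly connected. Moreover, $a_{ii}^k>0$, and every positive $a_{ij}^k$ is at least $\gamma>0$.

**Assumption 4 (Solvability).** The set $X$ is compact, and (1) is feasible with optimal value $F^*$. There is $\Lambda\ge0$ such that $F(x)+\Lambda\sum_ig_i(x)_+\ge F^*$ on $X$.

The last condition holds whenever Lagrange multipliers exist. The merit function

$$\mathcal M(x)=F(x)-F^*+(\Lambda+1)\sum_ig_i(x)_+$$

bounds both $F(x)-F^*$ and the constraint violation on $X$. It vanishes exactly at the optimal solutions.

**Theorem 2 (One unbounded scalar suffices).** *Under Assumptions 3–4 and from any initial state, all $x_i^k$ in Algorithm 1 converge to a common optimal solution of (1). Moreover,*

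$$\min_{1\le k\le K}\mathcal M(x_i^k)=O\big((\log K/K)^{1-\nu}\big).$$

On test instances, Algorithm 1 satisfies Assumption 1 with $P=2$ and has zero error. Hence Assumption 2 cannot be removed from Theorem 1.

### B. Proof of Theorem 1

On a periodic trajectory, each node pulls the received signal in some direction of $\mathbb R^P$, and the weighted pulls cancel. The proof has three parts. The first shows that if the nodes with input 1 are a *representative* sample, then many other inputs can be switched from 0 to 1, and the change can be hidden by adjusting the weights. The second selects a representative sample continuously. The third uses degree theory to make this selection consistent with the trajectory that it produces.

We may assume $\varepsilon<\beta_\kappa$. Choose $\lambda\in(1,\kappa)$ and then $\eta\in(0,1)$ such that

$$\frac{\lambda-1}{\lambda+1}\ge2\beta_\kappa-\varepsilon,\qquad \lambda+2\lambda\eta\le\kappa(1-2\lambda\eta). \tag{4}$$

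Put $\rho=1/(\lambda+1)$, $\xi=\varepsilon\eta/(37\lambda)$ and $\psi(t)=\max\{t,-\eta t\}$.

For $v=(v_1,\dots,v_n)\in(\mathbb R^d)^n$, let $\mathcal H(v)\subseteq\mathbb R_+^n$ be the convex cone generated by the vectors $(\psi(v_j^Tx))_{j\in\mathcal V}$, $x\in\mathbb R^d$. Call $S\subseteq\mathcal V$ *$(a,\Delta)$-representative for $v$* if

$$\hat h(S)\ge a\,\hat h(\mathcal V)-\Delta\qquad\text{for all }h\in\mathcal H(v).$$

We first reduce this property to a small number of linear tests, using the following theorem.

**Lemma 2 ($\ell_1$ sparsification, [14, Theorem 1]).** *There is an absolute constant $C_0$ with the following property. For any finite family $v_j\in\mathbb R^d$ and any $\sigma\in(0,1]$, there are $\ell_j\ge0$, at most $C_0d/\sigma^2$ of them nonzero, such that for all $x$,*

$$(1-\sigma)\sum_j|v_j^Tx|\le\sum_j\ell_j|v_j^Tx|\le(1+\sigma)\sum_j|v_j^Tx|.$$

**Lemma 3 (Few tests).** *There is $c'=c'(\eta,\xi)>0$ such that the following holds for $1\le d\le c'n$, $v\in(\mathbb R^d)^n$ and $a\in[0,1]$. There is a nonempty set $\mathcal T\subset[0,1]^n$ with $|\mathcal T|\le e^{\xi^2n}-1$ such that every $R$ satisfying*

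$$\varphi(R)\ge a\,\varphi(\mathcal V)-\Delta\qquad\text{for all }\varphi\in\mathcal T$$

*is $(a,\Delta+2\xi n)$-representative for $v$.*

*Proof.* We first divide the subsets of $\mathcal V$ into few classes, so that any $S,S'$ in one class satisfy

$$h(S)\le(1+\xi)h(S')\qquad\text{for all }h\in\mathcal H(v). \tag{5}$$

Let $\sigma=\eta\xi/8$, $\|x\|_S=\sum_{j\in S}|v_j^Tx|$ and $v(S)=\sum_{j\in S}v_j$. Apply Lemma 2 to the vectors $(v_j,1)$, $j\in S$. At most $s=\lceil C_0(d+1)/\sigma^2\rceil$ weights are nonzero, and the last coordinate gives $\sum_j\ell_j\le2n$. Round the weights down to multiples of $\sigma$. Then $N(x)=\sum_j\ell_j|v_j^Tx|$ satisfies

$$(1-2\sigma)\|x\|_S\le N(x)\le(1+\sigma)\|x\|_S .$$

Let $Z_\ell$ be the symmetric convex set with support function $N$. Then $v(S)\in2Z_\ell$. For each $\ell$, fix a cover of $2Z_\ell$ by at most $(1+4/\sigma)^d$ translates of $\sigma Z_\ell$. The class of $S$ records $\ell$ and one translate containing $v(S)$. The number of classes is at most

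$$\binom ns\binom{\lfloor2n/\sigma\rfloor+s}{s}(1+4/\sigma)^d .$$

For fixed $\sigma$ its logarithm is $O(d\log(n/d))$, so the number is at most $e^{\xi^2n}-1$ if $c'$ is small.

If $S,S'$ lie in one class, then $|(v(S)-v(S'))^Tx|\le2\sigma N(x)\le4\sigma\|x\|_{S'}$ and $\|x\|_S\le(1+6\sigma)\|x\|_{S'}$. Since $\psi(t)=\frac{1-\eta}2t+\frac{1+\eta}2|t|\ge\eta|t|$,

$$\sum_{j\in S}\psi(v_j^Tx)-\sum_{j\in S'}\psi(v_j^Tx)\le8\sigma\|x\|_{S'}\le\xi\sum_{j\in S'}\psi(v_j^Tx).$$

This proves (5).

For each class, consider the supremum of $a\hat h(\mathcal V)-(1+\xi)h(S)$ over $S$ in the class and $h\in\mathcal H(v)$. Choose $(S^0,h^0)$ within $\xi n$ of this supremum, and put $\varphi=\hat h^0$ into $\mathcal T$. By (5), $(1+\xi)h^0(S^0)\ge\varphi(S)$ for each $S$ in the class. Hence, for all such $S$ and all $h$,

$$a\hat h(\mathcal V)-(1+\xi)h(S)\le\xi n+a\varphi(\mathcal V)-\varphi(S). \tag{6}$$

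Now let $R$ pass the tests and let $h\in\mathcal H(v)$. Apply (6) to $S=\{j\in R:h_j\le1\}$. Using $h(S)\le n$ and $\varphi(S)+|R\setminus S|\ge\varphi(R)$, we obtain

$$\hat h(R)=h(S)+|R\setminus S|\ge a\hat h(\mathcal V)-2\xi n+\varphi(R)-a\varphi(\mathcal V)\ge a\hat h(\mathcal V)-2\xi n-\Delta.\qquad∎$$

**Lemma 4 (Exchange).** *Suppose $\hat h(J_0)\le(\lambda-1)h(S)+\Delta$ for all $h\in\mathcal H(v)$. Then one can delete at most $2\Delta/\eta$ elements of $J_0$ so that every subset $J$ of the remainder has a representation*

$$\sum_{j\in J}v_j=\sum_{j\in S}\alpha_jv_j,\qquad-2\lambda\eta\le\alpha_j\le\lambda-1+\lambda\eta. \tag{7}$$

*Proof.* For $t\in[0,1]^{J_0}$ and $h\in\mathcal H(v)$, consider

$$\sum_{j\in J_0}(1-t_j+t_jh_j)-(\lambda-1)h(S).$$

This is affine in each argument, and its minimum over $t$ is at most $\Delta$ for every $h$. By the minimax theorem, a single $t$ makes it at most $\Delta$ for all $h$. Taking $h=0$ gives $\sum_j(1-t_j)\le\Delta$. Scaling $h$ to infinity gives $\sum_jt_jh_j\le(\lambda-1)h(S)$.

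Delete the indices with $t_j<1/(1+\eta)$, of which there are at most $2\Delta/\eta$. For a subset $J$ of the remainder and any $x$,

$$x^T\sum_{j\in J}v_j\le\sum_{j\in J}\psi(v_j^Tx)\le(1+\eta)(\lambda-1)\sum_{j\in S}\psi(v_j^Tx).$$

The right side is the support function of the set of sums $\sum_{j\in S}\alpha_jv_j$ with $\alpha_j\in(1+\eta)(\lambda-1)[-\eta,1]$. This gives (7). ∎

**Proposition 1 (Switching).** *Let $d\le c'n$ and $v^0,v^1\in(\mathbb R^d)^n$. Let $R$ be $(\rho,5\xi n)$-representative for $v^1$, and let $U$ be disjoint from $R$ with $|U|\ge(1-\rho-4\xi)n$. Then there are disjoint $W,J\subseteq U$, with $|J|=\lceil(2\beta_\kappa-2\varepsilon)n\rceil$, and coefficients in the range (7) such that*

$$\sum_{j\in J}v_j^1=\sum_{j\in R}\alpha_jv_j^1,\qquad\sum_{j\in J}v_j^0=\sum_{j\in W}\alpha_jv_j^0. \tag{8}$$

*Proof.* Apply Lemma 3 with $a=1/\lambda$ to both families, after setting their vectors outside $U$ to zero. Put each node into a random set $S$ independently with probability $1/\lambda$. By Hoeffding's inequality, each test with $\Delta=\xi n$ fails with probability at most $e^{-2\xi^2n}$, and so does the condition $|S\cap U|\le|U|/\lambda+\xi n$. There are fewer than $2e^{\xi^2n}\le e^{2\xi^2n}$ conditions, so some $S$ satisfies them all. With $W=S\cap U$,

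$$\hat h(W)\ge\hat h(U)/\lambda-3\xi n\qquad\text{for }h\in\mathcal H(v^0)\cup\mathcal H(v^1).$$

Let $J_0=U\setminus W$. Then $|J_0|\ge(\frac{\lambda-1}{\lambda+1}-5\xi)n$. For $h\in\mathcal H(v^0)$,

$$\hat h(J_0)\le(\lambda-1)\hat h(W)+3\lambda\xi n.$$

For $h\in\mathcal H(v^1)$, the assumption on $R$ gives $\hat h(U)\le\hat h(\mathcal V)-\hat h(R)\le\lambda\hat h(R)+10\lambda\xi n$. Therefore

$$\hat h(J_0)\le(1-1/\lambda)\hat h(U)+3\xi n\le(\lambda-1)\hat h(R)+13\lambda\xi n.$$

Two applications of Lemma 4 delete at most $32\lambda\xi n/\eta$ elements. At least $(\frac{\lambda-1}{\lambda+1}-\varepsilon)n$ remain, and by (4) we can choose $J$ among them. ∎

The second part chooses $R$ continuously as a function of $v$. Some memberships must then be fractional, and we measure this by

$$Q(w)=\sum_jw_j(1-w_j),\qquad w\in[0,1]^n.$$

The next proof is a parametrized form of the walks used in discrepancy minimization [19], [20].

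**Lemma 5 (Continuous rounding).** *Let $d\le c'n$ and $\delta>0$. Let $M\subset(\mathbb R^d)^n$ be a finite union of compact polytopes of dimension at most $P$. There is a continuous map $w:(\mathbb R^d)^n\to[0,1]^n$ such that, for every $v\in M$,*

(a) *$Q(w(v))\le P+4$;*

(b) *for some $v'$ with $\|v'-v\|\le\delta$, every $R$ with $\|1_R-w(v)\|_1\le\xi n$ is $(\rho,5\xi n)$-representative for $v'$ and has $|R|\le(\rho+3\xi)n$.*

*Proof.* Cover $M$ by finitely many open balls of radius $\delta$, with centers $v^{(l)}$, and take a subordinate Lipschitz partition of unity $\chi_l$. Let $\mathcal T_l$ consist of $-1_n$ and the tests of Lemma 3 for $v^{(l)}$ with $a=\rho$. Define

$$\Psi(v,w)=\log\sum_l\frac{\chi_l(v)}{|\mathcal T_l|}\sum_{\varphi\in\mathcal T_l}\exp\big(\xi\varphi^T(\rho1_n-w)\big).$$

If $\Psi(v,w)<\xi^2n$, then for some $l$ with $\chi_l(v)>0$, all $\varphi\in\mathcal T_l$ satisfy $\varphi^T(\rho1_n-w)\le2\xi n$. Every $R$ as in (b) then passes these tests with $\Delta=3\xi n$, which gives (b).

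Let $\mathcal W$ be the set of Lipschitz maps $w:M\to[0,1]^n$ with

$$\Psi(v,w(v))+2\xi^2Q(w(v))<\xi^2n\qquad\text{on }M.$$

It contains the constant map $\rho1_n$. Put $Q^*=\inf_{w\in\mathcal W}\max_MQ(w(v))$. By Tietze's extension theorem, it suffices to prove $Q^*\le P+3$. Suppose otherwise, take $w\in\mathcal W$, and let $M'=\{v\in M:Q(w(v))\ge P+2\}$.

*Step 1: many directions at each point.* Let $D=\operatorname{diag}(w_j(1-w_j))$. For $L>0$ define

$$S(v)=D\big(\xi^{-2}\nabla^2\Psi-3I+L\nabla\Psi\nabla\Psi^T+L\nabla Q\nabla Q^T\big)D+\frac1{2n^2}I,$$

where the derivatives are with respect to $w$ and are evaluated at $w(v)$. This matrix is Lipschitz in $v$.

Let $v\in M'$. The entries $D_{jj}\ge1/n$ sum to at least $P+1$ and are at most $1/4$ each, so there are at least $4(P+1)$ of them. The matrix $\xi^{-2}\nabla^2\Psi$ is a covariance matrix with diagonal entries at most one. Its principal block on these indices therefore has at least $2(P+1)$ eigenvalues not exceeding 2. Require $De$ to lie in the corresponding eigenspace and to be orthogonal to $\nabla\Psi$ and $\nabla Q$, with $e$ supported on the same indices. This leaves a subspace of dimension at least $2P\ge P+1$, on which

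$$e^TSe\le-\|De\|^2+\frac{\|e\|^2}{2n^2}<0\qquad(e\ne0).$$

So $S(v)$ has at least $P+1$ negative eigenvalues.

*Step 2: a Lipschitz choice of direction.* The negative part $S_-(v)$ of $S(v)$ is Lipschitz. By compactness, its $(P+1)$-th largest eigenvalue is bounded away from zero on $M'$. Draw $g$ uniformly from the unit ball. The set $M'$ has an $\epsilon$-net of $O(\epsilon^{-P})$ points. If $S_-g$ vanishes somewhere on $M'$, then $\|S_-g\|=O(\epsilon)$ at a net point. At each net point this has probability $O(\epsilon^{P+1})$. Letting $\epsilon\to0$, we find a $g$ for which $S_-g$ never vanishes on $M'$.

The unit vector $e=S_-g/\|S_-g\|$ is Lipschitz on $M'$ and satisfies $e^TSe<0$. Since $y=De$ has $3\|y\|^2<1$, it follows that

$$y^T\nabla^2\Psi\,y\le3\xi^2\|y\|^2,\qquad\|y\|^2\ge\frac1{6n^2},\qquad|\nabla\Psi^Ty|,\ |\nabla Q^Ty|\le L^{-1/2}.$$

*Step 3: an improvement.* Let $\chi=\min\{1,(Q(w)-P-2)_+\}$, and set $w'=w+t\chi y$ on $M'$ and $w'=w$ elsewhere. For $0<t\le1$, this map is Lipschitz. It stays in $[0,1]^n$ because $|y_j|\le w_j(1-w_j)$. The third derivatives of $\Psi$ in $w$ are bounded in terms of $n$. Hence we can fix $t$, depending only on $n$ and $\xi$, such that

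$$\Psi(v,w')\le\Psi(v,w)+L^{-1/2}+2\xi^2t^2\chi^2\|y\|^2,\qquad Q(w')\le Q(w)+L^{-1/2}-t^2\chi^2\|y\|^2.$$

Thus $w'\in\mathcal W$ for large $L$, and

$$\max_MQ(w')\le\max\Big\{P+3,\ \max_MQ(w)-\frac{t^2}{6n^2}\Big\}+L^{-1/2}.$$

Choosing $w$ nearly optimal and then $L$ large makes this smaller than $Q^*$, a contradiction. ∎

The third part uses a classical fact from asymptotic fixed point theory.

**Lemma 6 (Degree of a dissipative map, [21], [22]).** *Let $f$ be a continuous self-map of a Euclidean space, and suppose that one bounded set eventually contains every orbit. Then $\mathrm{id}-f$ has degree one on every bounded open set containing all fixed points of $f$.*

Indeed, $f$ has a compact global attractor, so $f^q$ maps a large closed ball into its interior for all large primes $q$. The mod $q$ theorem then shows that the degree is congruent to one modulo all these primes.

*Proof of Theorem 1.* Take $c=\min\{c'/2,\ \xi/24,\ 1/\kappa\}$ and $d=P+1$.

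*Step 1: rest points.* Stack the signals received during one period into $\theta\in\mathbb R^P$. Suppose node $i$ has input $t$, starts from $z$ and receives $\theta$. Let $G_i(\theta,t,z)$ be its final state, and let $H_i(\theta,t,z)$ be its stacked messages minus $\theta$. The $T$-periodic trajectories of an instance correspond to the solutions of

$$\sum_i\pi_iH_i(\theta,u_i,z_i)=0,\qquad z_i-G_i(\theta,u_i,z_i)=0\quad(i\in\mathcal V), \tag{9}$$

which we call *rest points*. The weights in (9) need not be normalized. By Assumption 2 and continuity, there is $r$ such that all rest points of all test instances lie in

$$\Omega=\{(\theta,z):\|\theta\|<r,\ \|z_i\|<r\text{ for all }i\}.$$

The left side of (9) has nonzero degree on $\Omega$. To see this, note that a message depends only on earlier signals. So $(\theta,z)\mapsto(e,z)$, with $e=\sum_i\pi_iH_i$, is a triangular homeomorphism. In the new coordinates, replace $\theta(e,z)$ inside $G_i$ by $\theta(se,z)$, and let $s$ decrease from 1 to 0. This preserves the zeros and ends at $(e,z-f(z))$, where $f$ is the period map. Lemma 6 now applies.

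From now on, compose $G_i$ with the projection onto the closed ball $Z_i$ of radius $r+1$. This creates no fixed points with $\|z_i\|\le r$ and changes nothing near the existing ones. In particular, the degree is unchanged.

*Step 2: steady states of a single node.* A node with private memory may have many steady states, and we must keep track of which ones are connected. Fix a small $\delta>0$. Below, $o(1)$ refers to $\delta\to0$ with the algorithm fixed.

Give node $i$ the grid in $\mathbb R^P$ whose walls are the hyperplanes $\theta_l\in\delta(\mathbb Z+i/n)$, $l=1,\dots,P$. Let $D_i(\theta)$ be the distance to these walls, in units of $\delta/(4n)$. Call $i$ *exceptional* at $\theta$ if $D_i(\theta)<2$. Parallel walls of different nodes are at least $\delta/n$ apart, so at most $P$ nodes are exceptional at any $\theta$.

For each cell $\Gamma$ of this grid that meets $\{\|\theta\|\le r\}$, choose $\theta_\Gamma$ in the intersection. By smoothing and Sard's theorem, there is a smooth map $G_{i\Gamma}:[0,1]\times Z_i\to\operatorname{int}Z_i$, within $\delta$ of $G_i(\theta_\Gamma,\cdot,\cdot)$, such that 0 is a regular value of $z-G_{i\Gamma}(t,z)$ and of its restrictions to $t=0$ and $t=1$. Its zero set is a finite union of disjoint circles and arcs, and it meets $t\in\{0,1\}$ exactly at the ends of the arcs [23]. Call an arc *crossing* if it has a lower end at $t=0$ and an upper end $(1,z^+)$.

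By Tietze's theorem, there are continuous maps $\tau_{i\Gamma}$ into $[0,1]$ and $v_{i\Gamma}$ into $\mathbb R^d$, defined on $[0,1]\times Z_i$, with the following properties.

- For $t\in\{0,1\}$, we have $\tau_{i\Gamma}=t$.
- On each component that is not a crossing arc, $\tau_{i\Gamma}$ is constantly 0 or constantly 1, and $v_{i\Gamma}=0$.
- On a crossing arc, $\tau_{i\Gamma}\le1/3$ only within $\delta$ of the lower end, and $\tau_{i\Gamma}\ge2/3$ only within $\delta$ of the upper end. On this arc, $v_{i\Gamma}$ has the constant value

$$\big(H_i(\theta_\Gamma,1,z^+),\ (\|z^+\|-r)_+\big). \tag{10}$$

Let $\chi_i=\min\{D_i,1\}$ and $\chi_i'=\min\{(D_i-1)_+,1\}$. For $\theta\in\Gamma$, define

$$\tilde G_i=\chi_iG_{i\Gamma}+(1-\chi_i)G_i,\qquad\tau_i=\chi_i'\tau_{i\Gamma}+(1-\chi_i')t,\qquad v_i=\chi_i'v_{i\Gamma}.$$

These maps are continuous in $(\theta,t,z)$, also across the walls, and $\tilde G_i=G_i+o(1)$ uniformly.

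Suppose $z_i=\tilde G_i(\theta,t_i,z_i)$ for all $i$. Whenever $\chi_i'>0$, we have $\chi_i=1$, so $(t_i,z_i)$ lies on one of the finitely many curves above. Thus $v_i$ belongs to a fixed finite set if $i$ is not exceptional. Otherwise it lies on a segment from 0 to a point of that set. Hence $v=(v_1,\dots,v_n)$ lies in a fixed finite union $M$ of polytopes of dimension at most $P$. Let $w$ be the map of Lemma 5 for $M$ and $\delta$.

*Step 3: the first instance.* Put $\bar w_i=\Pi_{[1/3,2/3]}(w_i(v))$ and $\pi_i=1+(\lambda-1)(3\bar w_i-1)\in[1,\lambda]$. Consider the following equations for $(\theta,z,t)\in\Omega\times(0,1)^n$:

$$\sum_i\pi_iH_i(\theta,t_i,z_i)=0,\qquad z_i=\tilde G_i(\theta,t_i,z_i),\qquad\tau_i(\theta,t_i,z_i)=\bar w_i. \tag{11}$$

Deform $\tilde G_i$, $\tau_i$ and $\bar w_i$ linearly to $G_i$, $t_i$ and $1/2$. No zero of this homotopy has $t_i\in\{0,1\}$, because there $\tau_i=t_i\notin[1/3,2/3]$. For small $\delta$, no zero has $(\theta,z)\in\partial\Omega$, because a limit of such zeros would be a rest point on $\partial\Omega$. At the end of the homotopy, the equations are $t=1_n/2$ together with (9) for uniform weights. Their degree is nonzero, so (11) has a solution. We fix one.

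A non-exceptional node has $\tau_{i\Gamma}\in[1/3,2/3]$, so it lies on a crossing arc. Denote the upper end of that arc by $(1,z_i^+)$. Let $R$ and $U$ be the sets of non-exceptional nodes with $w_i\ge2/3$ and $w_i\le1/3$, respectively. Then

$$i\in R:\ \ \pi_i=\lambda,\ \ (t_i,z_i)=(1,z_i^+)+o(1);\qquad\quad i\in U:\ \ \pi_i=1,\ \ t_i=o(1). \tag{12}$$

By Lemma 5(a), at most $P+\frac92(P+4)\le\xi n$ nodes lie outside $R\cup U$, and $\|1_R-w\|_1\le P+3(P+4)\le\xi n$. By Lemma 5(b), $R$ is $(\rho,5\xi n)$-representative for some $v'=v+o(1)$, and $|U|\ge(1-\rho-4\xi)n$.

*Step 4: the second instance.* Apply Proposition 1 with $v^1=v'$ and $v_i^0=(H_i(\theta,t_i,z_i),0)$. Keep $\theta$, and make three changes.

- For $i\in J$, replace $(t_i,z_i)$ by $(1,z_i^+)$.
- For $i\in R$, replace the weight $\lambda$ by $\lambda-\alpha_i$.
- For $i\in W$, replace the weight 1 by $1+\alpha_i$.

All weights now lie in $[1-2\lambda\eta,\lambda+2\lambda\eta]$, so their ratios are at most $\kappa$ by (4). Writing $H_i$ for $H_i(\theta,t_i,z_i)$, the weighted sum in (11) changes by

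$$\Big(\sum_{i\in J}H_i(\theta,1,z_i^+)-\sum_{i\in R}\alpha_iH_i\Big)-\Big(\sum_{i\in J}H_i-\sum_{i\in W}\alpha_iH_i\Big).$$

The second bracket is zero by (8). The first is $o(1)$ by (8), (10) and (12). Each new state satisfies $z_i^+=G_i(\theta,1,z_i^+)+o(1)$. Finally, the last coordinate of (10) is $o(1)$ on $R$. The last coordinate of (8) therefore gives $\|z_i^+\|\le r+o(1)$ on $J$.

Let $\delta\to0$ along a subsequence on which $J$ is constant and the signals, states, inputs and weights converge. The two configurations become exact solutions of (9) with the same $\theta$. All their states have norm at most $r$, so they are rest points of the original algorithm. The inputs are 0 and 1, respectively, on $J$, while inputs and states agree outside $J$. This proves (a) and (b). Since $n\ge1/c\ge\kappa$, we have $2\beta_\kappa n\le n-1$. Thus $J\ne\mathcal V$, which proves (c).

A node outside $J$ reports the same estimates on both trajectories. At every time, its estimate is at distance at least $\beta_\kappa-\varepsilon$ from one of the two optima. Hence $\mathrm{err}\ge\beta_\kappa-\varepsilon$. ∎

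### C. Proof of Theorem 2

Let $N=(n-1)B$. We use two standard consequences of Assumption 3; see [1], [2]. Every entry of a product of $N$ consecutive matrices is at least $\gamma^N$. Also, there are probability vectors $\pi^k$, with entries at least $\gamma^N$, such that $(\pi^k)^T=(\pi^{k+1})^TA^k$.

**Lemma 7 (Equal influence).** *For an integer $l$, let $k_l$ be the first time at which $\max_is_i^k\ge l$. As $l\to\infty$,*

(a) *$s_i^{k_l}=l+O(l^{-3})$ for all $i$;*

(b) *$1\le k_{l+1}-k_l=O(\log l)$;*

(c) *up to an error $O(l^{-3}\log l)$, the sum $\sum_{k_l\le k<k_{l+1}}\pi_i^{k+1}q_i(\sigma_i^k)$ equals 1 if $i\equiv l \pmod n$, and 0 otherwise.*

*Proof.* The maps $s+\omega(s)$ and $s+q_i(s)+\omega(s)$ are increasing. Thus $\underline s^k=\min_is_i^k$ gains at least $\omega(\underline s^k)$ per step and tends to infinity. The maximum gains at most one per step. Hence $k_l$ is finite and tends to infinity.

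(a) For $k<k_l$, the gaps $l-s_j^k$ are positive and $q_i(\sigma_i^k)\le(l-\sigma_i^k)/2$. Therefore

$$l-s_i^{k+1}\ge\tfrac12\sum_ja_{ij}^k(l-s_j^k)-\omega(\underline s^k). \tag{13}$$

Iterate (13) from time $k_l-N$, and use that some gap is nonpositive at time $k_l$. This gives

$$l-\underline s^{k_l-N}\le2(2/\gamma)^N\omega(\underline s^{k_l-N}).$$

The right side is bounded, so $\underline s^{k_l-N}\ge l-O(1)$. Substituting this back shows that it is $O(l^{-3})$. Monotonicity of $\underline s^k$ gives the lower bound in (a), and (13) gives the upper bound.

(b) By (a), $k_{l+1}>k_l$, and $\underline s^k\ge l$ after $O(1)$ further steps. While $\underline s^k\in[l,l+1)$, the next clock value of node $i\equiv l$ exceeds $\underline s^k$ by at least $\frac12\operatorname{dist}(\underline s^k,\mathbb Z)+\omega(l+1)$. After $N$ more steps, the minimum has gained at least $\gamma^N$ times this amount. So it moves away from $l$ geometrically, then approaches $l+1$ geometrically, and passes $l+1$ within $O(\log l)$ steps.

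(c) For $k_l\le k<k_{l+1}$, all $\sigma_i^k$ lie in $[l-O(l^{-3}),l+1)$. Thus $\omega(\sigma_i^k)=O(l^{-3})$, and $q_i(\sigma_i^k)=O(l^{-3})$ for $i\not\equiv l$. The mean $\sum_i\pi_i^ks_i^k$ grows by $\sum_i\pi_i^{k+1}(q_i(\sigma_i^k)+\omega(\sigma_i^k))$ in each step. By (a), its total growth is $1+O(l^{-3})$. Together with (b), this proves (c). ∎

*Proof of Theorem 2.* Let $x^*$ be optimal. For $k\ge1$ all iterates lie in $X$, where the subgradients are bounded. Put $\zeta_i^k=\zeta(\sigma_i^k)q_i(\sigma_i^k)$, and let $\tilde x_i$ be the point projected in step 4. Convexity of $g_i$ gives $e_i^T(y_i-x^*)\ge\|e_i\|^2$. Combining this with $\|\zeta_iv_i+e_i\|^2\le3\|\zeta_iv_i\|^2+\frac32\|e_i\|^2$ and the projection inequality, we get

$$\|x_i^{k+1}-x^*\|^2\le\|y_i^k-x^*\|^2-2\zeta_i^k\big(f_i(y_i^k)-f_i(x^*)\big)-\tfrac12\|e_i\|^2-\|x_i^{k+1}-\tilde x_i\|^2+O\big((\zeta_i^k)^2\big).$$

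Define $V^k=\sum_i\pi_i^k\|x_i^k-x^*\|^2$ and

$$\epsilon_k=\sum_i\big(\|x_i^{k+1}-y_i^k\|+g_i(y_i^k)_+\big)+\sum_{a_{ij}^k>0}\|x_j^k-y_i^k\|.$$

We have $\|y_i^k-x^*\|^2=\sum_ja_{ij}^k\big(\|x_j^k-x^*\|^2-\|x_j^k-y_i^k\|^2\big)$ and $g_i(y_i^k)_+=O(\|e_i\|)$. Summing with the weights $\pi_i^{k+1}$ therefore gives, for a constant $b>0$,

$$V^{k+1}\le V^k-2\sum_i\pi_i^{k+1}\zeta_i^k\big(f_i(y_i^k)-f_i(x^*)\big)-b\epsilon_k^2+O\Big(\sum_i(\zeta_i^k)^2\Big). \tag{14}$$

Let $l$ be a large multiple of $nB$, and consider the epoch $I_l=\{k:k_l\le k<k_{l+nB}\}$. It contains at least $B$ and at most $O(\log l)$ steps. By Lemma 7, every node satisfies

$$\sum_{k\in I_l}\pi_i^{k+1}\zeta_i^k=Bl^{-\nu}\big(1+O(1/l)\big).$$

Fix a node $j$, and put $\hat x_l=x_j^{k_l}$ and $E_l=\sum_{k\in I_l}\epsilon_k$. The union of the graphs in the epoch is strongly connected, so all $y_i^k$ with $k\in I_l$ are within $O(E_l)$ of $\hat x_l$. In particular, $g_i(\hat x_l)_+=O(E_l)$. Sum (14) over the epoch. Replacing $y_i^k$ by $\hat x_l$, and $F(\hat x_l)-F^*$ by $\mathcal M(\hat x_l)$, costs $O(l^{-\nu}E_l)$. By Young's inequality, this is at most $\frac b2\sum_{k\in I_l}\epsilon_k^2+O(l^{-2\nu}\log l)$. Hence

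$$V^{k_{l+nB}}\le V^{k_l}-2Bl^{-\nu}\mathcal M(\hat x_l)-\frac b2\sum_{k\in I_l}\epsilon_k^2+O(l^{-2\nu}\log l).$$

The last term is summable. Thus $V^{k_l}$ converges along the epochs for every optimal $x^*$, and

$$\sum_ll^{-\nu}\mathcal M(\hat x_l)<\infty,\qquad\sum_k\epsilon_k^2<\infty. \tag{15}$$

The disagreement at time $k$ is $O(\epsilon_k+\dots+\epsilon_{k+B-1})$, so it tends to zero. Since $\sum_ll^{-\nu}=\infty$, a subsequence of $\hat x_l$ converges to an optimal point. Taking this point as $x^*$ gives $V^{k_l}\to0$. By (14), $V^k$ grows by at most $O(l^{-\nu}\log l)$ within an epoch, so $V^k\to0$.

Finally, $k_l=O(l\log l)$, so time $K$ covers $\Omega(K/\log K)$ epochs. The first sum in (15) then gives the stated rate. ∎

## V. CONCLUSION

We determined the asymptotic minimax bias of distributed optimization with $o(n)$ augmented variables over unbalanced digraphs. For continuous, time-invariant, ultimately bounded algorithms that start from arbitrary states, it equals $\frac{\kappa-1}{2(\kappa+1)}$, the value attainable with no augmentation. The linear dimension of the epigraph form is therefore unavoidable in this class and among convex reformulations, while a single unbounded scalar restores exact convergence. It remains open to find the minimax bias when $P/n$ tends to a positive constant, and to obtain a counterpart of Theorem 1 for randomized algorithms.
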